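# Adapting to d-Separators Without Recording Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms such as C-UCB exploit a d-separator by pooling. They keep a visit count and a reward sum for each value of the separator, and discard the record of which action produced which reward. When d-separation fails, C-UCB can incur linear regret, and the known remedies restore the discarded record. We ask whether this is necessary, and show that it is not. With $K$ actions and horizon $T$, a deterministic function of C-UCB's own table attains the Pareto frontier between conditionally benign and arbitrary environments, losing a constant factor in the former and a factor $\log K$ in the latter. This improves on the published guarantee for policies that see the entire history. We also determine the exact cost of pooling: the minimax regret of pooled policies is $\Theta(\min\{T,\sqrt{KT\log K}\})$. The upper bound is attained by a policy that sees only the round number and its total reward. The lower bound persists when the best action leads by a constant margin.

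## 1 Introduction

A modelling assumption tells an experimenter which parts of the data can be thrown away. Suppose that each intervention is followed by a context $Z$ and a reward $Y$, and that $Z$ d-separates the intervention from the reward. Then a pair $(Z,Y)$ says the same thing about the law of $Y$ given $Z$ whichever intervention produced it. The C-UCB algorithm of Lu et al. [11] therefore reduces its history to a table holding one count and one reward sum per context. Its regret scales with the number of contexts rather than the number of actions.

Bilodeau, Wang, and Roy [3] showed that C-UCB can incur linear regret when the assumption is false. Their algorithm HAC-UCB guards against this by also estimating the reward of each action and testing whether the two sets of estimates agree. Liu, Attias, and Roy [10] improved the guarantee by running C-UCB alongside UCB, which again keeps statistics for each action. This leaves a basic question: *once the data have been pooled under a false assumption, is it still possible to act well?*

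There is good reason to expect not. If actions are drawn i.i.d. from a fixed distribution, the table has exactly the law it would have in some environment where the assumption holds. If there is only one context, the table is just the round number and the total reward, and it does not even say which action was played last.

However, an experimenter who chooses actions sequentially has some control over the table. We show that this control suffices to store the identity of a good action in the total reward itself.

**Contributions.** We call a policy *pooled* if it chooses each action from the current table. With $K$ actions and $d$ contexts, we prove the following.

(a) A deterministic function of the round number and the total reward has regret $O(\sqrt{KT\log K})$ in every environment.

(b) For every $\rho\ge\sqrt{dT}$, a deterministic pooled policy has regret $O(\rho)$ in conditionally benign environments, and $O(\sqrt{KT\log K}+KT\log K/\rho)$ in all environments.

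(c) For every pooled policy and every $\Delta\in(0,1/4]$, there is an environment with all gaps equal to $\Delta$ in which the regret is $\Omega(\min\{\Delta T,\sqrt{KT\log K}\})$.

**Impact.** These results separate the failure of C-UCB from the cost of pooling. Linear regret comes from the way C-UCB uses its table, and can be avoided without storing anything more. Pooling itself costs a factor $\sqrt{\log K}$ in minimax regret, and it rules out the logarithmic gap-dependent guarantee of UCB.

## 2 Preliminaries

### 2.1 Problem Setting

We use the setting of [3]. The action set is $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and the set $\mathcal Z$ of post-action contexts has size $d$. An environment $\nu$ assigns to each action $a$ a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. On round $t$ the experimenter chooses $A_t$ and observes a fresh draw $(Z_t,Y_t)$ from $\nu_{A_t}$. The horizon $T$ and the marginals $q_a=\nu_a(Z)$ are known in advance.

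Let $\mu_a$ be the mean reward of $a$, let $a^*$ be an optimal action, and put $\mu^*=\mu_{a^*}$. With $S_t=Y_1+\dots+Y_t$, the regret of a policy $\pi$ is
$$R_{\nu,\pi}(T)=T\mu^*-\mathbb E S_T .$$
The environment is *conditionally benign* if the conditional law $\nu_a(Y\mid Z)$ can be chosen not to depend on $a$.

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we do not optimize.

### 2.2 Existing Results

Over unrestricted policies, the minimax regret is of order $\min\{T,\sqrt{KT}\}$ [1]. HAC-UCB matches the rate of C-UCB in conditionally benign environments and has regret $\tilde O(T^{3/4})$ in general [3].

Call a pair of rates $(R_1,R_2)$ *realizable* if one algorithm has regret at most $R_1$ in all conditionally benign environments and at most $R_2$ in all environments. Liu et al. [10, Section 3] prove that, for universal constants $C,c,c'>0$:

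- if $R_1\ge\sqrt{dT}$, $R_2\ge\sqrt{KT}$ and $R_1R_2\ge KT$, then $(CR_1\log T,\;CR_2\log T)$ is realizable;
- every realizable pair satisfies $R_2>c'T$ or $R_1R_2\ge cKT$.

We use these results only for comparison.

## 3 Pooled Policies

The *table* after $t$ rounds consists of the numbers
$$N_t(z)=\sum_{s\le t}\mathbf 1\{Z_s=z\},\qquad S_t(z)=\sum_{s\le t}Y_s\mathbf 1\{Z_s=z\},\qquad z\in\mathcal Z .$$

**Definition 3.1.** A policy is *pooled* if $A_{t+1}$ is a function of the table after $t$ rounds and of a random seed that is independent of the environment. The function may depend on $\mathcal A$, $\mathcal Z$, $T$ and the marginals.

The table determines $t$ and $S_t$, and the seed may contain separate randomness for each round. A pooled policy has no access to earlier tables and no writable memory. C-UCB and causal Thompson sampling [11] are pooled. For binary rewards, the table is a sufficient statistic of the conditionally benign model.

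**Remark 3.2.** Suppose actions are drawn i.i.d. from a distribution $\sigma$. Then the pairs $(Z_t,Y_t)$ are i.i.d. from $\bar\nu=\sum_a\sigma_a\nu_a$. The same is true in the conditionally benign environment with marginals $q_a$ and conditional law $\bar\nu(Y\mid Z)$. Under such a design, no test based on the table can detect a violation.

## 4 Upper Bounds for DIAL

Our first result uses neither the contexts nor the marginals.

**Theorem 4.1.** For all $K$ and $T$, there is a function $f$ such that the policy $A_{t+1}=f(t,S_t)$ satisfies
$$R_{\nu,\pi}(T)\lesssim\sqrt{KT\log K}\qquad\text{for every }\nu .$$

With the whole table, one can also adapt to the conditionally benign property.

**Theorem 4.2.** For all $\mathcal A$, $\mathcal Z$, $T$, marginals $(q_a)$, and $\rho\ge\sqrt{dT}$, there is a deterministic pooled policy $\pi$ such that
$$R_{\nu,\pi}(T)\lesssim\rho$$
for every conditionally benign $\nu$ with these marginals, and
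$$R_{\nu,\pi}(T)\lesssim\sqrt{KT\log K}+\frac{KT\log K}{\rho}$$
for every $\nu$, even if the supplied marginals are wrong.

Under the conditions in Section 2.2, taking $\rho=R_1$ realizes $(CR_1,\;CR_2\log K)$. This removes the factor $\log T$ from the first coordinate. In the second it replaces $\log T$ by $\log K$, which is no larger whenever the bound is nontrivial. At the most optimistic end, we obtain regret $O(\sqrt{dT})$ in conditionally benign environments and $O(K\log K\sqrt{T/d})$ in general, for $d\le K$.

### 4.1 The Algorithm

We use a variant of C-UCB as a subroutine. Put $U_t(z)=1$ if $N_t(z)=0$, and otherwise
$$U_t(z)=\min\Big\{1,\ \frac{S_t(z)}{N_t(z)}+\frac{(T/d)^{1/4}}{N_t(z)^{3/4}}\Big\}.$$
Let $A^{\mathsf C}_{t+1}$ maximize $\sum_z q_a(z)U_t(z)$ over $a$, with ties broken in a fixed order.

Put $\Lambda=3\log K$. Appendix A.4 reduces both theorems to the case where $T$ is a power of two and
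$$\max\{\sqrt T,\,K\Lambda\}\le\rho\le\sqrt{K\Lambda T}. \tag{1}$$
Let $n_0$ be the least power of two that is at least $\rho$. For $n=n_0,2n_0,\dots,T/2$, define
$$\tau=\frac{\rho^2}{K\Lambda},\qquad m=\Big\lceil K\Big(\frac\tau T\Big)^{1/4}\Big\rceil,\qquad b_n=\frac\rho K\Big(\frac n\tau\Big)^{1/4},$$
$$\beta_n=134\,mb_n+18\,Kb_n\mathbf 1\{n\le\tau\},\qquad B_{n_0}=n_0,\qquad B_{2n}=B_n+\beta_n .$$
None of these numbers depends on the data.

Next, label the integers. Write $j=2mk+r$ with $0\le r<2m$. If $r<m$, the label of $j$ is the action $(mk+r)\bmod K$. Otherwise the label is the symbol $\mathsf C$. Thus the actions appear in cyclic order, with $m$ copies of $\mathsf C$ inserted after every $m$ actions.

> **Algorithm DIAL$(\rho)$.** If $t<n_0$, set $A_{t+1}=0$. Otherwise:
>
> 1. Let $n$ be the power of two with $n\le t<2n$.
> 2. Compute $V_t=(S_t+B_n)/t$ and read the label of $\lfloor nV_t/b_n\rfloor$.
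> 3. If the label is an action, play it. If the label is $\mathsf C$, play $A^{\mathsf C}_{t+1}$.

### 4.2 Why Does This Work?

The inflated average $V_t$ is a pointer on a dial whose cells carry the labels. It drifts towards the mean reward of the action being played. An action whose mean is below $V_t$ therefore pushes the pointer down into the next cell and ends its own turn.

Eventually the pointer reaches a cell of $a^*$ that lies slightly below $\mu^*$. There the drift is upwards, so the cell acts as a floor. Keeping $V_t$ above this floor keeps $S_t$ close to $t\mu^*$. Falling through it costs a full turn of the dial, so the cells must be wide enough to make this rare. That is the source of the factor $\log K$.

In a conditionally benign environment, each block of $\mathsf C$ labels is also a floor. These blocks are wider and more frequent than the cells of $a^*$, so the pointer stops sooner.

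## 5 Lower Bounds on Pooling

Fix a distribution $q$ on $\mathcal Z$ and $\Delta\in(0,1/4]$. For $i\in\mathcal A$, let $\nu^i$ be the following environment. Under action $a$, the context has law $q$, and the reward is an independent Bernoulli variable with mean $\frac12+\Delta\mathbf 1\{a=i\}$.

**Theorem 5.1.** For all $K\ge2$, $T$, $q$ and $\Delta$, every pooled policy satisfies
$$\frac1K\sum_{i\in\mathcal A}R_{\nu^i,\pi}(T)\gtrsim\min\big\{\Delta T,\ \sqrt{KT\log K}\big\}.$$

The policy may know $\Delta$. The bound is tight for every $\Delta$, by Theorem 4.1 and the trivial bound $\Delta T$. In contrast, UCB has regret $O(K\log T/\Delta)$ in these environments [2]. Taking $\Delta=1/4$ gives the minimax rate.

**Corollary 5.2.** For every $\mathcal Z$, the minimax regret over all environments, among algorithms that receive the marginals and use a pooled policy, is of order
$$\min\{T,\sqrt{KT\log K}\}.$$

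The idea behind the logarithm is as follows. A policy with low regret keeps $S_t$ near the line of slope $\mu^*$, so it must cross many parallel lines of slightly smaller slope. The states near each line are shared among $K$ actions, and a typical action owns few of them. A short run of bad luck at those states then prevents the crossing. Being stopped at different lines are disjoint events, so they cannot all be likely. Fano's inequality converts the number of lines into the factor $\log K$.

## 6 Related Work

The causal bandit model used here goes back to Lattimore et al. [8] and Lu et al. [11]. The closest works are [3], which introduced the adaptation problem, and [10], which located its frontier up to logarithms using dynamic balancing [5]. When the conditionally benign property is known to hold, Drazkowski et al. [6] obtain regret $O(\sqrt{\min\{K,d\}T})$, so the logarithm-free benign rate alone is not new. Our analysis of $A^{\mathsf C}$ follows that of MOSS [1].

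Bandits with limited memory have been studied since Robbins [14] and Cover [4]. Liau et al. [9] obtain logarithmic regret with $O(1)$ words. In those models, the learner retains its recent actions or chooses what to write in memory. A pooled policy can do neither, and Theorem 5.1 shows that this changes the achievable regret.

DIAL draws on two older ideas: abandoning an action that falls short of an aspiration level [7], and moving through a fixed list of controllers as accumulated cost grows [12]. Lemma A.1 is a false-alarm bound for Page's CUSUM procedure [13]. The collision estimates in Appendix B are discrete analogues of the local-time term in Tanaka's formula.

## 7 Discussion

Under passive sampling, reducing the data to the sufficient statistic of a false model can erase all information about the best action. For conditionally benign models, we have shown that sequential intervention repairs almost all of this loss, and we have identified the order of what remains.

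Two questions are left open. First, our lower bound shows that the factor $\log K$ is needed at the minimax end of the frontier, but does not decide whether it is needed in the term $KT\log K/\rho$ for small $\rho$. Second, DIAL uses the horizon, and the doubling trick is unavailable because a pooled policy cannot reset its table.

## Appendix A: Proofs for Section 4

We use Hoeffding's lemma: $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$. We also use Hoeffding's maximal inequality: the largest of the first $n$ centred partial sums of i.i.d. $[0,1]$-valued variables exceeds $u\ge0$ with probability at most $e^{-2u^2/n}$.

Assume (1), and put $\varepsilon=K\Lambda/\rho=\rho/\tau$ and $g_n=mb_n$. Then $\varepsilon\le1$ and $\rho\le\tau\le T$. We record four facts.

**(F1)** We have $m\le K$ and $\rho(n/T)^{1/4}\le g_n\le2\rho(n/T)^{1/4}$. Indeed, $\tau/T\ge1/(K\Lambda)\ge K^{-4}$, so $1\le K(\tau/T)^{1/4}\le K$.

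**(F2)** For $n\ge\rho$, we have $b_n=(\Lambda/\varepsilon)(n/\tau)^{1/4}\ge\Lambda\varepsilon^{-3/4}>2$.

**(F3)** We have $B_T\lesssim\rho$. Indeed, $n_0<2\rho$, and both $\sum_{n<T}g_n$ and $\sum_{n\le\tau}Kb_n$ are geometric sums bounded by $O(\rho)$.

**(F4)** Any $3m$ consecutive integers contain $m$ consecutive integers labelled $\mathsf C$. Any $4K$ consecutive integers contain every action label. For the second claim, a window of length $2m\lceil K/m\rceil\le4K$ contains at least $K$ action labels, and they occur in cyclic order.

### A.1 One Epoch

**Lemma A.1.** Let $x,h>0$ and $\xi_t=\mu_{A_t}-Y_t-x$. Let $M_n(x,h)$ be the largest number of disjoint intervals of rounds in $(n,2n]$ on each of which $\sum_t\xi_t\ge h$. Then, with $\varphi(u)=e^u-1-u$,
$$\mathbb EM_n(x,h)\le\frac{8x^2n}{\varphi(8xh)} .$$

*Proof.* Put $\Gamma_n=0$ and $\Gamma'_t=(\Gamma_{t-1}+\xi_t)_+$. If $\Gamma'_t\ge h$, declare an alarm and set $\Gamma_t=0$. Otherwise set $\Gamma_t=\Gamma'_t$. Every interval with $\sum\xi_t\ge h$ contains an alarm.

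Conditionally on the past, $\mathbb E\xi_t=-x$ and $\mathbb Ee^{8x\xi_t}\le1$. Since $\varphi\ge0=\varphi(0)$, it follows that
$$\mathbb E[\varphi(8x\Gamma'_t)\mid\text{past}]\le\mathbb E[\varphi(8x(\Gamma_{t-1}+\xi_t))\mid\text{past}]\le\varphi(8x\Gamma_{t-1})+8x^2 .$$
Also $\varphi(8x\Gamma_t)\le\varphi(8x\Gamma_t')-\varphi(8xh)\mathbf 1\{\text{alarm at }t\}$. Take expectations and sum over $t$. ∎

The next lemma is deterministic. In it, $V_t=(S_t+B_n)/t$ for all $n\le t\le2n$, including $t=2n$.

**Lemma A.2.** Suppose that any $P$ consecutive integers contain $k$ consecutive integers with label $o$. Let $\gamma\le1$. Then, for some $M\ge0$,
$$V_{2n}\ge\min\{V_n,\gamma\}-\frac{Pb_n}{n}(M+2),$$
and there are $M$ disjoint intervals of rounds in $(n,2n]$ on each of which DIAL reads only the label $o$ and $\sum_t(\gamma-Y_t)\ge kb_n/2$.

*Proof.* Put $\delta=b_n/n$ and $v=\min\{V_n,\gamma\}$. The integers $j$ with $V_{2n}<j\delta$ and $(j+1)\delta\le v$ are consecutive, and their number $L$ is at least $(v-V_{2n})/\delta-2$. Let $M=\lfloor L/P\rfloor$. Then $L+2\le P(M+2)$, which gives the displayed inequality.

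These integers supply $M$ disjoint bands $[u,u+k\delta)$ labelled $o$, each with $V_{2n}<u$ and $u+k\delta\le v$. Fix one band. Let $s'$ be the first time after $n$ with $V_{s'}<u$. Let $s\in[n,s')$ be the last time with $V_s\ge u+k\delta$. Then
$$S_{s'}-S_s=s'V_{s'}-sV_s<u(s'-s)-k\delta s\le\gamma(s'-s)-kb_n .$$
Dropping round $s+1$ and using (F2),
$$\sum_{t=s+2}^{s'}(\gamma-Y_t)>kb_n-1\ge kb_n/2 .$$
For each round $t$ in this sum, $V_{t-1}$ lies in the band. So the label read is $o$, and different bands give disjoint intervals. ∎

To combine the epochs, define
$$D_n=\Big(\mu^*-\frac{S_n+B_n}{n}\Big)_+ ,$$
so that $D_{n_0}=0$. Apply Lemma A.2 with $\gamma=\mu^*-x_n$, where $x_n>0$ will be chosen below. Since $B_{2n}=B_n+\beta_n$, we get $D_{2n}\le D_n+e_n$, where
$$e_n=\Big(x_n+\frac{Pb_n}{n}(M+2)-\frac{\beta_n}{2n}\Big)_+ .$$
As $T\mu^*-S_T\le B_T+TD_T$,
$$R_{\nu,\mathrm{DIAL}}(T)\le B_T+T\sum_n\mathbb Ee_n . \tag{2}$$

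### A.2 Arbitrary Environments

**Proposition A.3.** Under (1), DIAL has regret $\lesssim K\Lambda T/\rho$ in every environment, whatever it plays on reading $\mathsf C$.

*Proof.* By (F4), we may take $o=a^*$, $k=1$ and $P=4K$. On the resulting intervals, $\gamma-Y_t=\mu_{A_t}-Y_t-x_n$. Hence $M\le M_n(x_n,b_n/2)$.

Write $\sigma=n/\tau$, so that $Kb_n/n=\varepsilon\sigma^{-3/4}$. Choose
$$x_n=\varepsilon\max\{\sigma^{-3/4},\sigma^{-1/4}\},\qquad\text{and put}\quad\eta=4x_nb_n=4\Lambda\max\{\sigma^{-1/2},1\}.$$
Since $\eta\ge12\log K$, we have $\varphi(\eta)\ge e^\eta/2$ and $K\le e^{\eta/2}$. Lemma A.1 gives
$$\frac{4Kb_n}{n}\,\mathbb EM\le\frac{8Kx_n\eta}{\varphi(\eta)}\le16x_n\eta e^{-\eta/2}\lesssim\frac{x_n}{\eta^2}.$$

If $\sigma\le1$, then $x_n+8Kb_n/n=9Kb_n/n\le\beta_n/(2n)$. Hence $\mathbb Ee_n\lesssim x_n/\eta^2\le\varepsilon\sigma^{1/4}$.

If $\sigma>1$, then $\mathbb Ee_n\lesssim x_n+Kb_n/n\lesssim\varepsilon\sigma^{-1/4}$.

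The values of $\sigma$ form a geometric sequence with ratio two, so $\sum_n\mathbb Ee_n\lesssim\varepsilon$. By (2) and (F3), the regret is $\lesssim\rho+\varepsilon T$. Finally, $\rho\le\varepsilon T=K\Lambda T/\rho$ by (1). ∎

### A.3 Conditionally Benign Environments

The following lemma holds for any policy and does not require (1). Define
$$G_t=\sum_{s\le t}(\mu^*-\mu_{A_s})\mathbf 1\{A_s=A_s^{\mathsf C}\}.$$

**Lemma A.4.** Let $\nu$ be conditionally benign with marginals $(q_a)$, and let $d\le t\le T$. Then
$$G_t\le4\sqrt{dT}\,(t/T)^{1/4}+\Xi_t$$
for a random variable $\Xi_t\ge0$ with $\|\Xi_t\|_4:=(\mathbb E\,\Xi_t^4)^{1/4}\lesssim\sqrt{dt}$.

*Proof.* Let $\theta(z)$ be the common conditional mean reward, so that $\mu_a=\langle q_a,\theta\rangle$. We may realize the rewards on successive visits to $z$ as an i.i.d. sequence. Let $L_z(i)$ be its centred partial sums. Put $\kappa=T/d$, and define
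$$\zeta(z)=\sup_{i\ge1}\frac{\big(-L_z(i)-(\kappa i)^{1/4}\big)_+}{i},\qquad h_s(z)=(U_s(z)-\theta(z))_+\in[0,1].$$
Then $\theta\le U_s+\zeta$ for all $s$. If $A_{s+1}=A^{\mathsf C}_{s+1}$, the definition of $A^{\mathsf C}$ gives
$$\mu^*-\mu_{A_{s+1}}\le\langle q_{a^*},\zeta\rangle+\langle q_{A_{s+1}},h_s\rangle .$$
The right side is nonnegative on every round. Therefore
$$G_t\le t\langle q_{a^*},\zeta\rangle+\sum_{s<t}\big(\langle q_{A_{s+1}},h_s\rangle-h_s(Z_{s+1})\big)+\sum_{s<t}h_s(Z_{s+1}). \tag{3}$$
The middle term is a martingale with increments in $[-1,1]$, so its $L^4$ norm is $\lesssim\sqrt t$ by Azuma's inequality. For the other terms we use the following consequence of tail integration:
$$\mathbb P(X>u)\le\alpha e^{-u^2/v}\ \text{ for all }u\ge0\quad\Longrightarrow\quad\mathbb EX_+^4\le2\alpha v^2 . \tag{4}$$

For the first term, split the supremum defining $\zeta(z)$ into the ranges $2^j\le i<2^{j+1}$. The variable $\max_{i\le2^{j+1}}(-L_z(i))-(\kappa2^j)^{1/4}$ satisfies the hypothesis of (4) with $\alpha=e^{-\sqrt{\kappa/2^j}}$ and $v=2^j$. Hence
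$$\mathbb E\zeta(z)^4\le2\kappa^{-2}\sum_{j\ge0}(\kappa/2^j)^2e^{-\sqrt{\kappa/2^j}}\lesssim\kappa^{-2}.$$
So the first term of (3) has $L^4$ norm $\lesssim t\sqrt{d/T}\le\sqrt{dt}$.

For the last term, put $y=\sqrt{d/t}$. First visits to contexts contribute at most $d$ in total. A visit to $z$ preceded by $i\ge1$ visits contributes at most $\kappa^{1/4}i^{-3/4}+|L_z(i)|/i$. The last term is therefore at most
$$4\kappa^{1/4}\sum_zN_t(z)^{1/4}+d+ty+\sum_z\sum_{i\ge1}\Big(\frac{|L_z(i)|}{i}-y\Big)_+ .$$
By concavity, the first part is at most $4\sqrt{dT}(t/T)^{1/4}$. Also $d+ty\le2\sqrt{dt}$. By (4) with $\alpha=2e^{-2iy^2}$ and $v=1/(2i)$, the double sum has $L^4$ norm at most
$$d\sum_{i\ge1}i^{-1/2}e^{-iy^2/2}\le\frac{d\sqrt{2\pi}}{y}=\sqrt{2\pi dt}.$$
Collecting these bounds proves the lemma. ∎

**Proposition A.5.** Assume (1) and $\rho\ge\sqrt{dT}$. Then DIAL has regret $\lesssim\rho$ in every conditionally benign environment with marginals $(q_a)$.

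*Proof.* By (F4), we may take $o=\mathsf C$, $k=m$ and $P=3m$. Choose $x_n=g_n/n$. On each resulting interval,
$$\sum_t(\mu^*-\mu_{A_t})+\sum_t(\mu_{A_t}-Y_t-x_n)\ge g_n/2,$$
so one of the two sums is at least $g_n/4$. Hence
$$M\le M_n(x_n,g_n/4)+\lfloor4G_{2n}/g_n\rfloor .$$

Lemma A.4 applies because $d\le\rho^2/T\le\rho\le n$. Together with (F1), it gives $G_{2n}\le5g_n+\Xi_{2n}$. Since $\lfloor u\rfloor\le u^4$ for $u\ge0$,
$$M\le20+M_n(x_n,g_n/4)+(4\Xi_{2n}/g_n)^4 .$$
Now $Pb_n=3g_n$ and $\beta_n/(2n)\ge67g_n/n$, so
$$e_n\le\frac{3g_n}{n}\Big(M_n(x_n,g_n/4)+(4\Xi_{2n}/g_n)^4\Big).$$

Put $w=g_n^2/n$. By (F1), $w\ge d\sqrt{T/n}$. Lemmas A.1 and A.4, with $\varphi(u)\ge u^3/6$, give
$$\mathbb EM_n(x_n,g_n/4)\le\frac{8w}{\varphi(2w)}\le\frac6{w^2}\lesssim\frac nT,\qquad\mathbb E\Big(\frac{\Xi_{2n}}{g_n}\Big)^4\lesssim\frac{d^2}{w^2}\le\frac nT .$$
Thus $\mathbb Ee_n\lesssim g_n/T$. By (2), (F1) and (F3), the regret is $\lesssim\rho$. ∎

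### A.4 Proofs of Theorems 4.1 and 4.2

The regret of a fixed policy is nondecreasing in time. We may therefore round $T$ up to a power of two, multiplying $\rho$ by $\sqrt2$, at the cost of constant factors.

Theorem 4.1 is trivial if $T<K\Lambda$. Otherwise $\rho=\sqrt{K\Lambda T}$ satisfies (1). Run DIAL, but play action $0$ on reading $\mathsf C$. This policy is a function of $(t,S_t)$, and Proposition A.3 gives the bound.

For Theorem 4.2, first suppose that $\min\{\rho,T\}<K\Lambda$. Then the second bound is trivial. Always playing $A^{\mathsf C}$ gives the first bound, by Lemma A.4 if $d\le T$ and trivially otherwise.

In the remaining case, $\rho'=\min\{\rho,\sqrt{K\Lambda T}\}$ satisfies (1), and we run DIAL$(\rho')$. If $\rho'=\rho$, apply Propositions A.3 and A.5. If $\rho'<\rho$, Proposition A.3 gives regret $\lesssim\sqrt{K\Lambda T}<\rho$ in every environment, which implies both bounds. ∎

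## Appendix B: Proofs for Section 5

### B.1 Reduction to the Total Reward

Draw two independent i.i.d. sequences from $q$ in advance. On the $k$th round with reward $1$, reveal the $k$th element of the first sequence as the context. Use the second sequence in the same way for reward $0$. Each context is then a fresh draw from $q$, independent of the reward, so this construction generates $\nu^i$.

Given the two sequences, the table is a function of $(t,S_t)$. The sequences and the policy's seed are independent of the reward noise, and their law does not depend on $i$. After conditioning on them, it suffices to prove Theorem 5.1 for a deterministic policy $A_{t+1}=f(t,S_t)$. We take $f(t,s)$ to be defined for all $0\le t<T$ and $s\in\mathbb Z$.

Put $p=\frac12+\Delta$, so that $p(1-p)\ge3/16$. Let $\mathbb P_i$ be the law of $(S_0,\dots,S_T)$ under $\nu^i$, let $R_i$ be the regret, and let $\bar R$ be the average of the $R_i$. The process $S_t-pt$ is a martingale of variance at most $T/4$, minus $\Delta$ times the number of suboptimal plays. Hence
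$$\mathbb E_i|S_t-pt|\le R_i+\sqrt T/2\qquad(t\le T). \tag{5}$$

### B.2 A Square-Root Bound for Every Gap

**Lemma B.1.** $\bar R\gtrsim\min\{\Delta T,\sqrt{KT}\}$.

*Proof.* Let $P^i_t(s)=\mathbb P_i(S_t=s)$, and let $P^\circ_t$ be the mass function of the $\mathrm{Binomial}(t,p)$ law. For fixed $i$, put
$$F_t(s)=\sum_{u\le s}\big(P_t^i(u)-P^\circ_t(u)\big).$$
This function has finite support, with $|F_t|\le1$ and $F_0=0$. It satisfies
$$F_{t+1}(s)=\tilde F_t(s)+\Delta P^i_t(s)\mathbf 1\{f(t,s)\ne i\},\qquad\tilde F_t(s)=(1-p)F_t(s)+pF_t(s-1).$$
In the norm of $\ell^2(\mathbb Z)$,
$$\|\tilde F_t\|^2=\|F_t\|^2-p(1-p)\|P^i_t-P^\circ_t\|^2,\qquad\|F_{t+1}\|^2\le\|\tilde F_t\|^2+2\Delta\,\mathbb P_i(A_{t+1}\ne i),$$
where the inequality uses $|F_{t+1}+\tilde F_t|\le2$. Summing over $t$ gives
$$\sum_{t<T}\|P^i_t-P^\circ_t\|^2\le11R_i . \tag{6}$$

Suppose $\bar R\le\Delta T/8$, since otherwise we are done. Let $I$ be the set of pairs $(t,s)$ with $0\le t<T$ and $|s-pt|\le8(\bar R+\sqrt T)$. Then $|I|\le17T(\bar R+\sqrt T)$.

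Averaged over $i$, the expected number of suboptimal plays is at most $T/8$. By (5) and Markov's inequality, so is the expected number of times $t<T$ with $(t,S_t)\notin I$. Therefore
$$\sum_{(t,s)\in I}P_t^{f(t,s)}(s)\ge\frac{3KT}4,\qquad\text{whereas}\qquad\sum_{(t,s)\in I}P^\circ_t(s)\le T\le\frac{KT}2 .$$
Subtracting, and applying Cauchy–Schwarz and (6), gives
$$(KT/4)^2\le17T(\bar R+\sqrt T)\cdot11K\bar R .$$
Thus $\bar R(\bar R+\sqrt T)\gtrsim KT$, which implies $\bar R\gtrsim\sqrt{KT}$. ∎

### B.3 The Cost of Preventing a Crossing

Fix $0<y\le\Delta/5$, so that $y\le1/20$. For a level $\ell>0$, put
$$X_t=S_t-(p-y)t-\ell .$$
Define $\mathbb Q_{i,\ell}$ like $\mathbb P_i$, with one change: when $f(t,S_t)=i$ and $X_t\ge0$, the next reward has mean $p-2y$ instead of $p$. This law is only a device for the change of measure, and need not come from a stationary environment.

**Lemma B.2.** For every $\ell>0$,
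$$\frac1K\sum_i\mathrm{KL}(\mathbb Q_{i,\ell}\,\|\,\mathbb P_i)\le22+12500\,\frac{y^2T}K .$$

*Proof.* Fix $i$ and take expectations under $\mathbb Q_{i,\ell}$. Let $Q_t$ be the mass function of $S_t$. Put $w(t,s)=e^{y(s-(p-y)t-\ell)}$ and $w_t=w(t,S_t)=e^{yX_t}$. Define
$$\mathcal N_i=\sum_{(t,s):f(t,s)=i}\min\{1,w(t,s)\}\,Q_t(s).$$
This is at least the expected number of modified rounds. The chain rule and the Bernoulli bound $\mathrm{kl}(p-2y,p)\le4y^2/(p(1-p))$ give
$$\mathrm{KL}(\mathbb Q_{i,\ell}\,\|\,\mathbb P_i)\le22y^2\mathcal N_i . \tag{7}$$

*Step 1: an exponential moment.* Let $r$ be the conditional mean of the next reward. If $f(t,S_t)=i$ and $w_t<1$, then $r=p$. Otherwise $r\le p-2y$. By Hoeffding's lemma,
$$\mathbb E[w_{t+1}\mid S_t]\le w_te^{y(r-p+y)+y^2/8}\le\begin{cases}(1+2y^2)\,w_t&\text{if }r=p,\\(1-y^2/2)\,w_t&\text{otherwise.}\end{cases} \tag{8}$$
Hence $\mathbb Ew_{t+1}\le(1-y^2/2)\mathbb Ew_t+5y^2/2$. Since $w_0\le1$, induction gives $\mathbb Ew_t\le5$.

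*Step 2: collisions.* Let $(S_t')$ be an independent copy of $(S_t)$, and put $W_t=w(t,\min\{S_t,S'_t\})$.

If $S_t<S_t'$, then $S_{t+1}\le S'_{t+1}$. By (8), the conditional mean of $W_{t+1}$ is then at most $W_t(1+2y^2\mathbf 1\{f(t,S_t)=i\})$. The case $S_t'<S_t$ is symmetric.

If $S_t=S_t'$, the minimum increases with probability $r^2\le p^2\le p-3/16$. The conditional mean of $W_{t+1}$ is then at most
$$W_te^{y(y-3/16)+y^2/8}\le W_te^{-y/8}\le W_t(1-y/9).$$

Take expectations and sum over $t<T$. Using $W_0\le1$ and $W_T\ge0$, we obtain
$$\frac y9\sum_{t<T}\sum_sw(t,s)Q_t(s)^2\le1+4y^2\sum_{t<T}\mathbb E\big[W_t\mathbf 1\{f(t,S_t)=i\}\big]\le1+20y^2\mathcal N_i . \tag{9}$$
The last inequality holds because Step 1 and independence give $\mathbb E[W_t\mid S_t]\le\min\{w_t,5\}\le5\min\{w_t,1\}$.

*Step 3: sharing the states among the actions.* Put
$$\mathcal E_i=\sum_{(t,s):f(t,s)=i}\min\{w(t,s),1/w(t,s)\}.$$
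Each state belongs to exactly one action, so
$$\sum_i\mathcal E_i\le\frac{2T}{1-e^{-y}}\le\frac{3T}{y}.$$
Since $\min\{1,w\}^2/w=\min\{w,1/w\}$, Cauchy–Schwarz and (9) give
$$\mathcal N_i^2\le\frac9y\,(1+20y^2\mathcal N_i)\,\mathcal E_i .$$
Treating the cases $y^2\mathcal N_i\le1$ and $y^2\mathcal N_i>1$ separately, we get $y^2\mathcal N_i\le1+189y^3\mathcal E_i$. The average of $y^2\mathcal N_i$ over $i$ is therefore at most $1+567y^2T/K$. Now apply (7). ∎

### B.4 Proof of Theorem 5.1

Choose
$$y=\min\Big\{\frac\Delta5,\ \frac1{400}\sqrt{\frac{K\log K}T}\Big\}.$$
We must show that $\bar R\gtrsim yT$. Let $K_0\ge576$ be a sufficiently large universal constant. If $K<K_0$ or $y^2T<K$, then $yT\lesssim\min\{\Delta T,\sqrt{KT}\}$, and Lemma B.1 suffices.

Assume now that $y^2T\ge K\ge K_0$, and suppose for a contradiction that $\bar R\le yT/16$. Put $J=\lfloor y\sqrt T/12\rfloor\ge\sqrt K/24$. For $j=1,\dots,J$, let $\ell_j=6j\sqrt T\le yT/2$. Define
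$$H=\max_{0\le t\le T}\big(S_t-(p-y)t\big),\qquad E_j=\{\ell_j\le H<\ell_j+6\sqrt T\}.$$
The events $E_j$ are disjoint, so the average of $\mathbb P_i(E_j)$ over $(i,j)$ is at most $1/J$. We show that the average of $\mathbb Q_{i,\ell_j}(E_j)$ is at least $1/2$.

First, $\mathbb Q_{i,\ell_j}$ and $\mathbb P_i$ agree until the level $\ell_j$ is reached. By (5),
$$\mathbb Q_{i,\ell_j}(H<\ell_j)=\mathbb P_i(H<\ell_j)\le\mathbb P_i(pT-S_T>yT/2)\le\frac{2R_i+\sqrt T}{yT}.$$
The average of this bound over $i$ is at most $1/8+1/\sqrt K\le1/4$.

Second, under $\mathbb Q_{i,\ell_j}$ the process $X_t$ starts below zero and has negative drift whenever $X_t\ge0$. Each of its sojourns in $[0,\infty)$ begins at a value below $1$. By Kolmogorov's inequality, its martingale part stays below $2\sqrt T$ in absolute value with probability at least $15/16$. On that event, $X_t\le1+4\sqrt T<6\sqrt T$ for all $t$, so $H<\ell_j+6\sqrt T$.

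The average of $\mathbb Q_{i,\ell_j}(E_j)$ is therefore at least $1-1/4-1/16>1/2$.

Finally, draw $(i,j)$ uniformly and apply the data-processing inequality to the indicator of $E_j$. Since $\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2$, Lemma B.2 gives
$$\frac12\log\frac{\sqrt K}{24}-\log2\le\frac1{KJ}\sum_{i,j}\mathrm{KL}(\mathbb Q_{i,\ell_j}\,\|\,\mathbb P_i)\le22+\frac18\log K .$$
The left side is $\frac14\log K-O(1)$, so this is false for all $K\ge K_0$ once $K_0$ is large enough. Hence $\bar R>yT/16$. ∎
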